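\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\B}{\mathcal{B}_{m,\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\|f_{\hat D}-f_\rho\|_\rho}

\title{A Short Proof of the Error Bounds for Coefficient-based\\
Distribution Regression with Indefinite Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao, Shi and Guo proved a finite sample error bound for distribution
regression with an $\ell^2$ penalty on the coefficients and a kernel that
need be neither symmetric nor positive semi-definite. We give a short proof
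of their theorem. The normal equations are written as one linear system whose
operator is the sum of a positive semi-definite part and a skew-adjoint part,
and the stability of this system follows from two inner products. The only
estimates quoted without proof are the inequalities of Bernstein and
McDiarmid. The argument treats all regularity indices and both sampling
stages together, and it also gives the companion theorem for positive
semi-definite kernels. The resulting bound is stronger than the original: it
needs no lower bound on the regularization parameter, it covers targets of
low regularity, and it yields the same rates with a smaller second-stage
sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distribution regression the inputs are probability measures, and each of
them is seen only through a finite sample. Let $\mathcal X$ be a compact
metric space and $X$ the set of Borel probability measures on it. In the
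first stage, pairs $(x_i,y_i)\in X\times\mathbb R$, $1\le i\le m$, are drawn
independently from a common law. In the second stage, given these pairs,
points $x_{i,j}\sim x_i$, $1\le j\le N$, are drawn independently. The learner
observes $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^m$.

A Mercer kernel $k$ on $\mathcal X$, with reproducing kernel Hilbert space
(RKHS) $\mathcal H_k$, represents a measure $x$ by its mean embedding
$\mu_x=\int k(\cdot,s)\,dx(s)$. The embeddings form a compact set
$X_\mu\subset\mathcal H_k$. We write
\[
 u_i=\mu_{x_i},\qquad \hat u_i=\frac1N\sum_{j=1}^N k(\cdot,x_{i,j})
\]
for the true and the observed inputs; both lie in $X_\mu$. Let $\rho$ be the
law of $(u_i,y_i)$. The function to be learned is
$f_\rho(u)=\int y\,d\rho(y|u)$.

Let $K:X_\mu\times X_\mu\to\mathbb R$ be continuous, and put
$f_\theta=\sum_{j=1}^m\theta_jK(\cdot,\hat u_j)$ for $\theta\in\mathbb R^m$.
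For $\lambda>0$ the coefficient-based estimator is
\begin{equation}\label{eq:alg}
 f_{\hat D}=f_{\hat\theta},\qquad
 \hat\theta=\arg\min_{\theta\in\mathbb R^m}
 \Big\{\frac1m\sum_{i=1}^m\big(f_\theta(\hat u_i)-y_i\big)^2
 +\lambda m\|\theta\|_2^2\Big\}.
\end{equation}
This problem is strictly convex for every $K$. Its one-stage version was
studied in \cite{SW,Wu,GS}. Mao, Shi and Guo \cite{MSG} obtained the first
two-stage error bound for indefinite $K$, and deduced that \eqref{eq:alg}
attains the one-stage minimax rate when $N$ is large enough.

Their proof is long for a specific reason. The closed formula for
$f_{\hat D}$ contains the inverse of $\lambda I+T_bT_a$, where $T_a$ and
$T_b$ are two empirical covariance operators that need not commute. This
operator is not self-adjoint, and it is quadratic in the empirical measure.
We avoid it by keeping the residual as a second unknown. The normal equations
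then read
\begin{equation}\label{eq:block}
 \begin{pmatrix}T_a&\sqrt\lambda I\\-\sqrt\lambda I&T_b\end{pmatrix}
 \begin{pmatrix}w\\v\end{pmatrix}=\begin{pmatrix}p\\0\end{pmatrix},
\end{equation}
where $w$ represents $f_{\hat D}$ and each of $T_a,T_b,p$ is a plain sample
average. The solution of the population system therefore satisfies
\eqref{eq:block} up to the deviations of these averages from their limits.
What remains is to show that \eqref{eq:block} is stable, and this takes two
inner products (Proposition~\ref{prop:stab}).

Section~\ref{sec:main} states the assumptions and results, and
Section~\ref{sec:related} compares them with earlier work.
Section~\ref{sec:prelim} contains the deterministic part of the proof and
Section~\ref{sec:proofs} the probabilistic part. The Appendix verifies the
standard feature representation of $K$.

\section{Main Results}\label{sec:main}

All assumptions are those of \cite{MSG}. The marginal $\rho_{X_\mu}$ of
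$\rho$ is non-degenerate, that is, it gives positive mass to every non-empty
open subset of $X_\mu$. We write $\ip{\cdot}{\cdot}_\rho$ and
$\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho_{X_\mu})$.

\begin{assumption}\label{as:1}
$|y|\le M$ almost surely for some $M>0$, and
$B_k=\sup_{s\in\mathcal X}k(s,s)<\infty$.
\end{assumption}

The operator $L_Kf=\int K(\cdot,u)f(u)\,d\rho_{X_\mu}(u)$ is
Hilbert--Schmidt. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its non-zero singular
values, with orthonormal systems $\{\phi_\ell\}$ and $\{\psi_\ell\}$ such
that $L_K\psi_\ell=\sigma_\ell\phi_\ell$ and
$L_K^*\phi_\ell=\sigma_\ell\psi_\ell$. By these equations $\phi_\ell$ and
$\psi_\ell$ have continuous versions, which we use.

\begin{assumption}\label{as:2}
For some $\kappa\ge1$ and all $u\in X_\mu$,
$\sum_\ell\sigma_\ell\phi_\ell^2(u)\le\kappa^2$ and
$\sum_\ell\sigma_\ell\psi_\ell^2(u)\le\kappa^2$.
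\end{assumption}

If $K$ is positive semi-definite, then $\phi_\ell=\psi_\ell$ and
Assumption~\ref{as:2} holds by Mercer's theorem. In general the assumption
provides two positive semi-definite kernels
\[
 K_0(u,u')=\sum_\ell\sigma_\ell\phi_\ell(u)\phi_\ell(u'),\qquad
 K_1(u,u')=\sum_\ell\sigma_\ell\psi_\ell(u)\psi_\ell(u'),
\]
with RKHS norms $\|\cdot\|_{K_0}$ and $\|\cdot\|_{K_1}$.

\begin{assumption}[H\"older continuity]\label{as:3}
There are $L>0$ and $h_1,h_2\in(0,1]$ such that, for all $u,u'\in X_\mu$,
\[
 \|K(\cdot,u)-K(\cdot,u')\|_{K_0}\le L\|u-u'\|_{\mathcal H_k}^{h_1},\qquad
 \|K(u,\cdot)-K(u',\cdot)\|_{K_1}\le L\|u-u'\|_{\mathcal H_k}^{h_2}.
\]
\end{assumption}

\begin{assumption}[regularity condition]\label{as:4}
For some $r>0$ and $g_\rho\in L^2(\rho_{X_\mu})$,
\[
 f_\rho=L_{K_0}^rg_\rho
 =\sum_\ell\sigma_\ell^r\ip{g_\rho}{\phi_\ell}_\rho\,\phi_\ell .
\]
\end{assumption}

Let $h=\min\{h_1,h_2\}$ and $h'=\max\{h_1,h_2\}$, and let
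$\mathcal N(t)=\sum_\ell\sigma_\ell/(\sigma_\ell+t)$ be the effective
dimension. Fix $0<\delta<1$ and $\gamma>0$, and put
$\Lambda=\log(6/\delta)>1$ and $\Gamma=(1+\sqrt{\gamma/m})^{h'}$. The errors
of the two sampling stages are measured by
\[
 \B=\frac{2\kappa}{\sqrt m}\Big\{\frac{\kappa}{\sqrt m\,\lambda^{1/4}}
 +\sqrt{\mathcal N(\lambda^{1/2})}\Big\}
 \qquad\text{and}\qquad \varepsilon=\Gamma N^{-h/2}.
\]
With $c_0=3\kappa L[(2B_k)^{h_1/2}+(2B_k)^{h_2/2}]$, we combine them into
\[
 \Delta=\sqrt3\,\Lambda\B+c_0\lambda^{-1/4}\varepsilon,\qquad
 q=1+4\lambda^{-1/2}\Delta^2 .
\]
Finally, set
\[
 c_r=\max\{1,\kappa^{2r-4}\}\|g_\rho\|_\rho,\qquad
 R_\lambda=\begin{cases}
 \lambda^{\frac r2-\frac14}\|g_\rho\|_\rho,&0<r<\frac12,\\
 \kappa^{2r-1}\|g_\rho\|_\rho,&r\ge\frac12.\end{cases}
\]
The letter $C$ denotes constants that depend only on $\|g_\rho\|_\rho$ and
the constants in the assumptions, and never on $m,N,\lambda,\delta,\gamma$.
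We write $F\lesssim G$ for $F\le CG$.

\begin{theorem}\label{thm:1}
Let $K$ be continuous, let Assumptions~\ref{as:1}--\ref{as:4} hold with
$r>0$, and let $\lambda>0$. With probability at least $1-\delta-e^{-\gamma}$,
\begin{equation}\label{eq:main}
 \err\le14q^2(M+R_\lambda)\Delta+c_r\lambda^{\min\{1,r/2\}}.
\end{equation}
If $r\ge\frac12$ and $\lambda\le\kappa^4$, then on the same event
\begin{equation}\label{eq:msg}
 \err\le C\Lambda^5\big(1+\lambda^{-\frac14}\B\big)^4
 \big[\B+\lambda^{\min\{1,r/2\}}+\lambda^{-\frac34}\varepsilon\big]
 \big[1+\lambda^{-1}\varepsilon\big].
\end{equation}
\end{theorem}

Inequality \eqref{eq:msg} contains \cite[Theorem~1]{MSG} in full. The bound
stated there is obtained from \eqref{eq:msg} by the following changes, none
of which decreases it:
\begin{itemize}
\item $\Lambda$ becomes $\log(12/\delta)$, and $\varepsilon$ becomes
$N^{-h/2}(1+\sqrt{\log m+\gamma})^{h'}$;
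\item for $\frac12\le r\le\frac32$, the exponents $5$ and $4$ both become
$2r+4$, and the bound is multiplied by
$1+\|g_\rho\|_\rho+\lambda^{r/2-1/4}$;
\item for $r>\frac32$, the exponent $4$ becomes $5$, the term
$\lambda^{1/4}m^{-1/2}$ is added in the first square bracket, and the bound
is multiplied by $2+\|g_\rho\|_\rho+\lambda^{\min\{3/4,\,r/2-1/4\}}$.
\end{itemize}
That theorem also assumes
$\lambda\ge4\kappa^4(1+t/3)^2t^{-4}m^{-2}\log^2(12m/\delta)$ for some
$0<t\le\frac14$. This hypothesis is not needed here.

Learning rates follow once the singular values decay polynomially.

\begin{assumption}\label{as:5}
$\sigma_\ell\le c_\alpha\ell^{-\alpha}$ for all $\ell$, where $c_\alpha>0$
and $\alpha>1$.
\end{assumption}

Let $\bar r$ be the point of $[\frac12,2]$ nearest to $r$. For any
$c\in[1,\kappa^4]$, choose
\begin{equation}\label{eq:choice}
 \lambda=c\,m^{-\frac{2\alpha}{2\alpha\bar r+1}},\qquad
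 N\ge m^{\frac{\alpha+2\alpha\bar r}{h(2\alpha\bar r+1)}}.
\end{equation}

\begin{corollary}\label{cor:1}
Under Assumptions~\ref{as:1}--\ref{as:5} and \eqref{eq:choice}, for every
$m\ge1$ and with probability at least $1-\delta-e^{-\gamma}$,
\[
 \err\le C\Lambda^5\Gamma^5\,m^{-\frac{\alpha\min\{r,2\}}{2\alpha\bar r+1}}.
\]
If $r\ge\frac12$ and
$N\ge m^{\frac{3\alpha+2\alpha\bar r}{h(2\alpha\bar r+1)}}$, then $\Gamma^5$
may be replaced by $\Gamma^2$.
\end{corollary}

The last assertion contains \cite[Corollary~1]{MSG}. Since $\Gamma\le2$ for
$\gamma\le m$, the first assertion shows that the smaller sample size in
\eqref{eq:choice} already gives the same rate. For positive semi-definite
kernels one term of the proof vanishes, which saves a factor $q$.

\begin{theorem}\label{thm:2}
In the setting of Theorem~\ref{thm:1}, let $K$ be positive semi-definite and
$h_1=h_2=h$. For all $r>0$ and $\lambda>0$, with probability at least
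$1-\delta-e^{-\gamma}$,
\begin{equation}\label{eq:psd}
 \err\le4q(M+R_\lambda)\Delta+c_r\lambda^{\min\{1,r/2\}}.
\end{equation}
On the same event, with
$\mathcal A=1+2\kappa L(2B_k)^{h/2}\lambda^{-1/2}\varepsilon
+\lambda^{-1/4}\B$,
\begin{equation}\label{eq:msg2}
 \err\le\begin{cases}
 C\Lambda^3\mathcal A^3\lambda^{r/2},&0<r<\frac12,\\[2pt]
 C\Lambda^3\mathcal A^2
 \big[\B+\lambda^{\min\{1,r/2\}}+\lambda^{-3/4}\varepsilon\big],&r\ge\frac12.
 \end{cases}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:2}
Under the hypotheses of Theorem~\ref{thm:2}, Assumption~\ref{as:5} and
\eqref{eq:choice}, the first bound of Corollary~\ref{cor:1} holds with
$\Lambda^3\Gamma^3$ in place of $\Lambda^5\Gamma^5$.
\end{corollary}

Up to the values of the leading constants, these two statements contain
Theorem~2 and Corollary~2 of \cite{MSG}. (For $r<\frac12$ we read the latter
with $\lambda=m^{-2\alpha/(\alpha+1)}$, the value used in its proof.)

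\section{Related work}\label{sec:related}

The closest work is \cite{MSG}, and we know of no other proof of its main
theorem. That proof passes through the one-stage estimator $f_D$ built on the
unobserved inputs $u_i$. The error of $f_D$ is bounded by the method of Guo
and Shi \cite{GS}, which compares $(\lambda I+T_bT_a)^{-1}$ with
$(\lambda I+T_b^2)^{-1}$ by the second order decomposition of inverse
operators from \cite{LGZ}. Two of the required estimates
\cite[Lemmas~5.3 and~5.4]{MSG} are imported from \cite{GS}. The first causes
the case distinction at $r=\frac32$, and the second causes the lower bound on
$\lambda$. The difference $f_{\hat D}-f_D$ then needs a further expansion
into ten terms and a separate bound for $\|f_D\|_{K_0}$
\cite[Propositions~4.3 and~5.1]{MSG}. Here all of these steps are replaced by
Proposition~\ref{prop:stab}. We do not introduce $f_D$, and we take no
inverse or fractional power of an empirical operator.

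Several ingredients are borrowed. Lemma~\ref{lem:feat} is a coordinate form
of a lemma of \cite{GS}, quoted as \cite[Lemma~4.1]{MSG}. The comparison
function $f_\lambda$ and its approximation error are as in \cite{MSG}, which
follows \cite{SZ}. Bernstein's inequality is applied with the weighting used
in \cite{CD,LGZ}. Controlling the second stage by H\"older continuity and
concentration of the empirical embeddings is due to Szab\'o et al.\
\cite{Sz}; we only replace their union bound over $i$ by an average.

The block formulation also has precedents. Writing a regularized least
squares problem as an augmented system is classical \cite{Bj}, and so is
choosing the signs in a saddle point system to make its symmetric part
positive semi-definite \cite{BGL}. Norms weighted by the square root of the
regularization parameter give parameter-robust stability for such systems in
optimal control; see Zulehner \cite{Zu}. Proposition~\ref{prop:stab} is an
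elementary estimate of that type. Coupled systems for the two feature maps of
an asymmetric kernel appear in Suykens \cite{Su} and He et al.\ \cite{He},
where they are used to formulate algorithms. What we add is the observation
that this point of view makes the statistical analysis of \eqref{eq:alg}
short.

As for sample sizes, kernel ridge regression attains the minimax rate for
$\frac12\le r\le1$ with $N$ of order
$m^{(\alpha+2\alpha r)/(h(2\alpha r+1))}$ \cite{Sz,FGZ}. The exponent in
\cite{MSG} has $3\alpha+2\alpha r$ in the numerator, and its authors ask
whether this requirement can be relaxed. Corollary~\ref{cor:1} shows that the
ridge regression exponent suffices, for indefinite kernels and up to $r=2$.
We do not claim that this exponent is necessary; see \cite{BBGL} for
improvements in ridge regression under further conditions. For $r<\frac12$
our rate is the suboptimal one that \cite{MSG} proves for positive
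semi-definite kernels, now extended to indefinite ones.

\section{Preliminary Results and Error Decomposition}\label{sec:prelim}

From now on $\tau=\sqrt\lambda$. Unmarked norms are Hilbert space norms or
operator norms, and $(f\otimes g)w=\ip gw f$.

\subsection{Preliminary Results}

Let $H$ be the real space of square summable sequences indexed like
$(\sigma_\ell)$. Define
\[
 a(u)=\big(\sqrt{\sigma_\ell}\,\phi_\ell(u)\big)_\ell,\qquad
 b(u)=\big(\sqrt{\sigma_\ell}\,\psi_\ell(u)\big)_\ell,\qquad
 \Sigma=\operatorname{diag}(\sigma_\ell).
\]
Assumption~\ref{as:2} says that $\|a(u)\|,\|b(u)\|\le\kappa$. By
orthonormality,
\begin{equation}\label{eq:cov}
 \int a\otimes a\,d\rho_{X_\mu}=\int b\otimes b\,d\rho_{X_\mu}=\Sigma,\qquad
 \|\ip{w}{a(\cdot)}\|_\rho=\|\Sigma^{1/2}w\|\quad(w\in H).
\end{equation}
In particular $\sigma_\ell\le\kappa^2$. The next lemma restates the singular
value expansion and Assumption~\ref{as:3} in these coordinates. Its routine
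proof is in the Appendix.

\begin{lemma}\label{lem:feat}
For all $u,u'\in X_\mu$ we have $K(u,u')=\ip{a(u)}{b(u')}$ and
\[
 \|b(u)-b(u')\|\le L\|u-u'\|_{\mathcal H_k}^{h_1},\qquad
 \|a(u)-a(u')\|\le L\|u-u'\|_{\mathcal H_k}^{h_2}.
\]
\end{lemma}

With $a_i=a(\hat u_i)$ and $b_i=b(\hat u_i)$, form the averages
\[
 T_a=\frac1m\sum_{i=1}^m a_i\otimes a_i,\qquad
 T_b=\frac1m\sum_{i=1}^m b_i\otimes b_i,\qquad
 p=\frac1m\sum_{i=1}^m y_ia_i,
\]
and let $\bar p=\int y\,a(u)\,d\rho(u,y)$. On $H\oplus H$ define
\[
 T=\begin{pmatrix}T_a&0\\0&T_b\end{pmatrix},\qquad
 S=\begin{pmatrix}\Sigma&0\\0&\Sigma\end{pmatrix},\qquad
 J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
The operators $T$ and $S$ are self-adjoint and positive semi-definite, and
$J$ is a skew-adjoint isometry. Because $a$ and $b$ have the same covariance,
$J$ commutes with $S$.

\begin{lemma}\label{lem:emp}
There is $\hat z=(w,v)\in H\oplus H$ with $f_{\hat D}=\ip{w}{a(\cdot)}$ and
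$(T+\tau J)\hat z=(p,0)$.
\end{lemma}

\begin{proof}
Put $w=\sum_j\hat\theta_jb_j$, so that $f_{\hat D}=\ip{w}{a(\cdot)}$ by
Lemma~\ref{lem:feat}. Define $v$ by $T_aw+\tau v=p$; this is the first row of
the system. The derivative of the objective in \eqref{eq:alg} with respect to
$\theta_j$ vanishes at $\hat\theta$, which gives
\[
 \tau^2m\,\hat\theta_j=\ip{p-T_aw}{b_j}=\tau\ip{v}{b_j}.
\]
Multiplying by $b_j/(\tau m)$ and summing over $j$ gives $\tau w=T_bv$, the
second row.
\end{proof}

\begin{lemma}\label{lem:pop}
There is $z_\lambda=(w_\lambda,v_\lambda)\in H\oplus H$ with
$(S+\tau J)z_\lambda=(\bar p,0)$ and $\|z_\lambda\|\le R_\lambda$, such that
$f_\lambda=\ip{w_\lambda}{a(\cdot)}$ satisfies
$\|f_\lambda-f_\rho\|_\rho\le c_r\lambda^{\min\{1,r/2\}}$.
\end{lemma}

\begin{proof}
The system is solved by $w_\lambda=\Sigma(\Sigma^2+\lambda I)^{-1}\bar p$ and
$v_\lambda=\tau(\Sigma^2+\lambda I)^{-1}\bar p$. With
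$g_\ell=\ip{g_\rho}{\phi_\ell}_\rho$ we have
$\bar p_\ell=\sqrt{\sigma_\ell}\ip{f_\rho}{\phi_\ell}_\rho
=\sigma_\ell^{r+1/2}g_\ell$, and so
\[
 \|z_\lambda\|^2=\sum_\ell
 \frac{\sigma_\ell^{2r+1}}{\sigma_\ell^2+\lambda}\,g_\ell^2,\qquad
 \|f_\lambda-f_\rho\|_\rho^2=\sum_\ell
 \Big(\frac{\lambda\sigma_\ell^{r}}{\sigma_\ell^2+\lambda}\Big)^2g_\ell^2 .
\]
For $0<\sigma\le\kappa^2$, the ratio $\sigma^t/(\sigma^2+\lambda)$ is at most
$\lambda^{t/2-1}$ if $0\le t\le2$, and at most $\kappa^{2t-4}$ if $t\ge2$.
Apply this with $t=2r+1$ and with $t=r$.
\end{proof}

\subsection{Error Decomposition and Key Result}

Subtracting the two systems gives
\begin{equation}\label{eq:erroreq}
 (T+\tau J)(\hat z-z_\lambda)=(p-\bar p,0)-(T-S)z_\lambda ,
\end{equation}
while \eqref{eq:cov} and Lemma~\ref{lem:pop} give
\begin{equation}\label{eq:decomp}
 \err\le\|S^{1/2}(\hat z-z_\lambda)\|+c_r\lambda^{\min\{1,r/2\}}.
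\end{equation}
The following proposition connects the two. Recall that $q=1+4\Delta^2/\tau$.

\begin{proposition}[stability]\label{prop:stab}
Suppose that $\|(S+\tau I)^{-1/2}(T-S)\|\le\Delta$. If $(T+\tau J)e=\xi$,
then
\[
 \|S^{1/2}e\|\le14q^2\,\|(S+\tau I)^{-1/2}\xi\|.
\]
If $T_a=T_b$, then $14q^2$ may be replaced by $4q$.
\end{proposition}

\begin{proof}
We may assume $e\ne0$. Put $\eta=\|(S+\tau I)^{-1/2}\xi\|$ and
$\nu=\|(S+q\tau I)^{1/2}e\|$; it suffices to bound $\nu$. Let $z$ be $e$ or
$Je$. Since $J$ is an isometry commuting with $S$, in both cases
$\ip{Sz}{z}+q\tau\|z\|^2=\nu^2$. As $q\tau\ge\tau$ and $q\tau\ge4\Delta^2$,
we get $\|(S+\tau I)^{1/2}z\|\le\nu$ and $\Delta\|z\|\le\nu/2$. Hence
\begin{equation}\label{eq:two}
 |\ip{\xi}{z}|\le\eta\nu,\qquad
 |\ip{(T-S)z}{z}|\le\Delta\|z\|\,\nu\le\tfrac12\nu^2
 \qquad(z=e,\ Je).
\end{equation}
Now take the inner product of $Te+\tau Je=\xi$ with $e$ and with $Je$. Since
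$\ip{Je}{e}=0$,
\[
 \ip{Te}{e}\le\eta\nu,\qquad \tau\|e\|^2\le\eta\nu+|\ip{Te}{Je}| .
\]
Together with \eqref{eq:two} for $z=e$, these give
\begin{equation}\label{eq:energy}
 \tfrac12\nu^2\le\ip{Te}{e}+q\tau\|e\|^2\le(1+q)\eta\nu+q\,|\ip{Te}{Je}| .
\end{equation}
If $T_a=T_b$, then $\ip{Te}{Je}=\ip{T_ae_1}{e_2}-\ip{T_ae_2}{e_1}=0$, where
$e=(e_1,e_2)$. So $\nu\le2(1+q)\eta\le4q\eta$.

In general, \eqref{eq:two} for $z=Je$ gives $\ip{TJe}{Je}\le\frac32\nu^2$.
By the Cauchy--Schwarz inequality for the form $\ip{T\cdot}{\cdot}$ and the
inequality $st\le s^2/4+t^2$,
\[
 q\,|\ip{Te}{Je}|\le q\,(\eta\nu)^{1/2}\big(\tfrac32\nu^2\big)^{1/2}
 \le\tfrac14\nu^2+\tfrac32q^2\eta\nu .
\]
Inserting this in \eqref{eq:energy} yields
$\nu\le(4+4q+6q^2)\eta\le14q^2\eta$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

It remains to show that the three sample averages are close to their limits.
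We use two classical inequalities.

\smallskip\noindent
\emph{Bernstein's inequality} (\cite{Pi}, in the form of \cite[Lemma~2]{SZ}).
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ in a separable Hilbert space, with
$\|\zeta_1\|\le U$ almost surely and $\mathbb E\|\zeta_1\|^2\le V$. With
probability at least $1-\delta$,
\[
 \Big\|\frac1m\sum_{i=1}^m\zeta_i-\mathbb E\zeta_1\Big\|
 \le\frac{2U\log(2/\delta)}{m}+\sqrt{\frac{2V\log(2/\delta)}{m}} .
\]

\noindent
\emph{McDiarmid's inequality} \cite{Mc}. Let $F$ be a function of $n$
independent random variables that changes by at most $c$ when any one of them
is changed. With probability at least $1-e^{-\gamma}$,
$F\le\mathbb EF+c\sqrt{n\gamma/2}$.

\begin{lemma}\label{lem:conc}
Let $P=(\Sigma+\tau I)^{-1/2}$. With probability at least
$1-\delta-e^{-\gamma}$,
\[
 \|P(T_a-\Sigma)\|\le\Delta,\qquad\|P(T_b-\Sigma)\|\le\Delta,\qquad
 \|P(p-\bar p)\|\le M\Delta .
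\]
\end{lemma}

\begin{proof}
Let $\mathrm{HS}$ be the space of Hilbert--Schmidt operators on $H$. For
$|y|\le M$ define
\[
 \Phi(u,y)=\big(Pa(u)\otimes a(u),\ Pb(u)\otimes b(u),\ M^{-1}y\,Pa(u)\big)
 \in\mathrm{HS}\oplus\mathrm{HS}\oplus H .
\]
Its mean under $\rho$ is $\bar\Phi=(P\Sigma,P\Sigma,M^{-1}P\bar p)$. The
Hilbert--Schmidt norm dominates the operator norm, so it suffices to prove
$\|\frac1m\sum_i\Phi(\hat u_i,y_i)-\bar\Phi\|\le\Delta$.

\emph{First stage.} We have $\|\Phi\|^2\le\kappa^2(2\|Pa\|^2+\|Pb\|^2)$. Each
of $\|Pa\|^2$ and $\|Pb\|^2$ is at most $\kappa^2/\tau$ and has mean
$\mathcal N(\tau)$. Bernstein's inequality with
$U=\sqrt3\kappa^2\tau^{-1/2}$ and $V=3\kappa^2\mathcal N(\tau)$ shows that,
with probability at least $1-\delta$,
\begin{equation}\label{eq:stage1}
 \Big\|\frac1m\sum_{i=1}^m\Phi(u_i,y_i)-\bar\Phi\Big\|\le\sqrt3\,\Lambda\B .
\end{equation}

\emph{Second stage.} Condition on the pairs $(x_i,y_i)$. Put
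$d_i=\|\hat u_i-u_i\|_{\mathcal H_k}$ and $d=\frac1m\sum_id_i$. Each
$\hat u_i$ is an average of $N$ independent vectors with mean $u_i$ and norm
at most $\sqrt{B_k}$. Hence $\mathbb Ed_i^2\le B_k/N$, and changing one of
the $mN$ points $x_{i,j}$ changes $d$ by at most $2\sqrt{B_k}/(mN)$. By
McDiarmid's inequality, with probability at least $1-e^{-\gamma}$,
\[
 d\le\sqrt{B_k/N}+\sqrt{2B_k\gamma/(mN)}
 \le\sqrt{2B_k/N}\,\big(1+\sqrt{\gamma/m}\big).
\]
Now $\|P\|\le\tau^{-1/2}$, and
$\|f\otimes f-g\otimes g\|_{\mathrm{HS}}\le2\kappa\|f-g\|$ whenever
$\|f\|,\|g\|\le\kappa$. So Lemma~\ref{lem:feat} and the concavity of
$t^{h_1}$ and $t^{h_2}$ give, on this event,
\begin{equation}\label{eq:stage2}
\begin{aligned}
 \frac1m\sum_{i=1}^m\|\Phi(\hat u_i,y_i)-\Phi(u_i,y_i)\|
 &\le\frac{3\kappa L}{\sqrt\tau}\cdot
   \frac1m\sum_{i=1}^m\big(d_i^{h_1}+d_i^{h_2}\big)\\
 &\le\frac{3\kappa L}{\sqrt\tau}\big(d^{h_1}+d^{h_2}\big)
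 \le c_0\lambda^{-1/4}\varepsilon .
\end{aligned}
\end{equation}
Adding \eqref{eq:stage1} and \eqref{eq:stage2} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Work on the event of Lemma~\ref{lem:conc}. Since $T$ and $S$ are block
diagonal, we have $\|(S+\tau I)^{-1/2}(T-S)\|\le\Delta$. The right side $\xi$
of \eqref{eq:erroreq} therefore satisfies
\[
 \|(S+\tau I)^{-1/2}\xi\|\le M\Delta+\Delta\|z_\lambda\|
 \le(M+R_\lambda)\Delta .
\]
Proposition~\ref{prop:stab} and \eqref{eq:decomp} now give \eqref{eq:main}.

To put the bound in the form \eqref{eq:msg}, we note a crude estimate.
Comparing $\hat\theta$ with $\theta=0$ in \eqref{eq:alg} gives
$\|\hat\theta\|_1\le\sqrt m\,\|\hat\theta\|_2\le M\lambda^{-1/2}$. Since
$|K|\le\kappa^2$ and $\|f_\rho\|_\rho\le M$,
\begin{equation}\label{eq:crude}
 \err\le M\big(1+\kappa^2\lambda^{-1/2}\big).
\end{equation}
Let $r\ge\frac12$ and $\lambda\le\kappa^4$. Then $R_\lambda$ is a constant
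and $\Delta\lesssim\Lambda(\B+\lambda^{-3/4}\varepsilon)$. If
$\varepsilon\le\sqrt\lambda$, then
$q\lesssim\Lambda^2(1+\lambda^{-1/4}\B)^2$, and \eqref{eq:msg} follows from
\eqref{eq:main}. If $\varepsilon>\sqrt\lambda$, then \eqref{eq:crude} gives
\[
 \err\le2M\kappa^3\lambda^{-3/4}
 \le2M\kappa^3\,(\lambda^{-3/4}\varepsilon)(\lambda^{-1}\varepsilon),
\]
and \eqref{eq:msg} follows again. \qed

\subsection{Proof of Corollary \ref{cor:1}}

By Assumption~\ref{as:5},
$\mathcal N(\tau)\le\int_0^\infty c_\alpha(c_\alpha+\tau t^\alpha)^{-1}dt
\lesssim\tau^{-1/\alpha}$. By \eqref{eq:choice} we have $\tau\le\kappa^2$,
$m^{-1}\le\tau^{2\bar r+1/\alpha}$ and $N^{-h/2}\le\tau^{\bar r+1/2}$. Since
$\bar r\ge\frac12$, it follows that
\begin{equation}\label{eq:sizes}
 \B\lesssim\tau^{\bar r},\qquad
 \Delta\lesssim\Lambda\Gamma\tau^{\bar r},\qquad
 q\lesssim\Lambda^2\Gamma^2,\qquad
 (M+R_\lambda)\tau^{\bar r}\lesssim\tau^{\min\{r,2\}}.
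\end{equation}
So the right side of \eqref{eq:main} is at most
$C\Lambda^5\Gamma^5\tau^{\min\{r,2\}}$, which is the first assertion. Under
the stronger condition on $N$ we have
$\varepsilon\le\Gamma\tau^{\bar r+3/2}$. Then
$\lambda^{-3/4}\varepsilon\le\Gamma\tau^{\bar r}$,
$\lambda^{-1}\varepsilon\lesssim\Gamma$ and $\lambda^{-1/4}\B\lesssim1$, and
\eqref{eq:msg} gives the second assertion. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Here $a=b$, so $T_a=T_b$. The proof of \eqref{eq:main}, with the second
assertion of Proposition~\ref{prop:stab}, gives \eqref{eq:psd}. If
$\lambda>\kappa^4$, then \eqref{eq:crude} bounds the error by
$2M\le2M\lambda^{\min\{1,r/2\}}$, and \eqref{eq:msg2} holds. Let
$\lambda\le\kappa^4$. We have $\lambda^{-1/4}\Delta\le3\Lambda\mathcal A$,
and hence $q\lesssim\Lambda^2\mathcal A^2$. For $r\ge\frac12$,
$(M+R_\lambda)\Delta\lesssim\Lambda(\B+\lambda^{-3/4}\varepsilon)$. For
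$r<\frac12$,
$(M+R_\lambda)\Delta\lesssim\lambda^{r/2-1/4}\Delta
\lesssim\Lambda\mathcal A\lambda^{r/2}$. In both cases \eqref{eq:psd} implies
\eqref{eq:msg2}. \qed

\subsection{Proof of Corollary \ref{cor:2}}

Insert \eqref{eq:sizes} into \eqref{eq:psd}. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:feat}}

For $w\in H$, the series defining $\ip{w}{a(\cdot)}$ and $\ip{w}{b(\cdot)}$
converge uniformly, because their tails are at most
$\kappa(\sum_{\ell>n}w_\ell^2)^{1/2}$. Hence
$G(u,u')=K(u,u')-\ip{a(u)}{b(u')}$ is continuous in each variable separately.
The singular value expansion
$\sum_\ell\sigma_\ell\phi_\ell(u)\psi_\ell(u')$ converges to $K$ in
$L^2(\rho_{X_\mu}\otimes\rho_{X_\mu})$, so $G=0$ almost everywhere. Sets of
full measure are dense in $X_\mu$, since $\rho_{X_\mu}$ is non-degenerate. By
Fubini's theorem and continuity in $u$, we get $G(\cdot,u')\equiv0$ for
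almost every $u'$. Continuity in $u'$ then gives $G\equiv0$.

By \eqref{eq:cov}, the map $w\mapsto\ip{w}{a(\cdot)}$ is injective on $H$.
Its range, with the inner product carried over from $H$, is a Hilbert space
with reproducing kernel $\ip{a(u)}{a(u')}=K_0(u,u')$. So the map is an
isometry onto the RKHS of $K_0$. It sends $b(u)$ to $K(\cdot,u)$, and
therefore
\[
 \|b(u)-b(u')\|=\|K(\cdot,u)-K(\cdot,u')\|_{K_0}.
\]
Exchanging the roles of $a$ and $b$ gives
$\|a(u)-a(u')\|=\|K(u,\cdot)-K(u',\cdot)\|_{K_1}$. The two inequalities of
the lemma are now Assumption~\ref{as:3}. \qed

\end{document}
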